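# Fair Bilateral Trade beyond Posted Prices: Fairness and the Broker's Profit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fair gain from trade scores each trade by a Hölder mean $M_\lambda$ of the seller's and the buyer's realized gains. So far it has been optimized only over posted prices. We determine, up to universal constants, how much of it any truthful mechanism can generate. For arbitrary independent valuations, let $W$ be the first-best gain from trade and $\Pi$ the largest profit that a monopolist broker can extract. Among dominant-strategy, ex post individually rational mechanisms that break even on average, the optimal fair gain is $\Theta(M_\lambda(\Pi,W))$ for every $\lambda\in[-\infty,1]$. The Rawlsian optimum is thus of order $\Pi$, and the Nash optimum of order $\sqrt{\Pi W}$. One mechanism attains all these values simultaneously. For Bayes–Nash equilibria of unsubsidized bargaining games, the Rawlsian optimum lies between $\Omega(\Pi)$ and $O(\Pi(1+\log^*(W/\Pi)))$, and the iterated logarithm is necessary. Finally, a platform that learns from reported valuations and is never in debt can match the exact truthful optimum with regret $\widetilde\Theta(\sqrt T)$.

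**Keywords:** bilateral trade, fairness, mechanism design, bargaining, regret minimization

## 1 Introduction

A platform that intermediates between a seller and a buyer decides both whether they trade and how the surplus is shared. The gain from trade records only the first decision. To record the second, Bachoc et al. [BCCC24] rewarded the platform with the smaller of the two realized gains. Bachoc, Colomboni and Kaufmann [BCK26] then derived from axioms a Rawls-to-Nash family of such rewards, and found the optimal rates for learning the best posted price.

These works do not say how much fair gain is attainable, or whether a posted price comes close to it. Indeed, [BCK26] name globally budget-balanced mechanisms and bargaining mechanisms as open directions.

For efficiency, the corresponding question is settled. The first best is out of reach [MS83], but a constant fraction of it is always available [DMSW22, LQRW26]. Those results allow one trader to take almost all the surplus of each trade, so they give no guarantee for a Rawls-to-Nash objective.

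We show that the answer is governed by a quantity that seems unrelated to fairness: the profit of a selfish broker. Up to constants, what a truthful mechanism can give to the worse-off trader is what a broker could have kept for itself. More generally, the optimal fair gain is obtained by applying the fairness score itself to the broker's profit and the first-best surplus.

### 1.1 Problem Formulation

#### 1.1.1 Fair-Gain Objectives

A *score* is a function $M:\mathbb R_+^2\to\mathbb R_+$ that is continuous, symmetric, concave, nondecreasing and homogeneous of degree one, with $M(1,1)=1$. Every score lies between the minimum and the arithmetic mean.

The Hölder means $M_\lambda(a,b)=((a^\lambda+b^\lambda)/2)^{1/\lambda}$ with $\lambda\in[-\infty,1]$, extended by continuity, are scores. The Rawls-to-Nash family runs from $M_{-\infty}=\min$ to $M_0(a,b)=\sqrt{ab}$. A subscript $\lambda$ stands for $M_\lambda$.

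#### 1.1.2 Valuation Model

The valuations $S,B\in[0,1]$ are independent, with arbitrary laws. Write
$$F(p)=\mathbb P[S\le p],\qquad H(p)=\mathbb P[B>p],\qquad H^\circ(p)=\mathbb P[B\ge p].$$
The first-best gain from trade is $W=\mathbb E(B-S)_+=\int_0^1FH$, which we assume positive. The first-best fair gain is $W/2$ for every score.

Posting $v$ to the seller and $w\ge v$ to the buyer earns the platform
$$\pi(v,w)=(w-v)F(v)H^\circ(w).$$
This function is upper semicontinuous. We call its maximum $\Pi_2$.

#### 1.1.3 Mechanisms and Benchmarks

Given reports $(s,b)$, a mechanism trades with probability $x(s,b)$. Upon trade, the seller receives $P_S\in[s,1]$ and the buyer pays $P_B\in[0,b]$. Otherwise no money moves. Individual rationality therefore holds ex post. All rules are Borel.

Let $u_S(s,b)$ and $u_B(s,b)$ be the traders' gains, averaged over the mechanism's coins. The *fair gain* is
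$$\mathbb E\big[\mathbb I\{\text{trade}\}\,M(P_S-S,\,B-P_B)\big].$$
By concavity and homogeneity it is at most $\mathbb E\,M(u_S,u_B)$, with equality when the reports determine the prices.

**Truthful mechanisms.** A mechanism is *truthful* if honest reporting maximizes each trader's expected gain, whatever the other reports. By Myerson's lemma [Mye81], $x$ is then *monotone* (nonincreasing in $s$ and nondecreasing in $b$), and
$$u_S(s,b)=\int_s^1x(z,b)\,dz,\qquad u_B(s,b)=\int_0^bx(s,z)\,dz. \tag{1}$$
Conversely, any monotone $x$ is implemented by the prices $s+u_S/x$ and $b-u_B/x$. We identify $x$ with this mechanism. Its fair gain and its profit are
$$V_M(x)=\mathbb E\,M(u_S,u_B),\qquad \operatorname{pr}(x)=\mathbb E[x\cdot(B-S)-u_S-u_B].$$
Call $x$ *feasible* if $\operatorname{pr}(x)\ge0$. This is the one-round form of global budget balance. Define
$$\Pi=\sup_{x\text{ monotone}}\operatorname{pr}(x),\qquad \mathrm{OPT}_M=\sup_{x\text{ feasible}}V_M(x).$$
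Thus $\Pi$ is the profit of a monopolist broker, as studied in [MS83], and $0<\Pi_2\le\Pi\le W$.

**Bargaining mechanisms.** A *bargaining mechanism* is defined on sets of seller and buyer types of full probability. It satisfies $P_S\le P_B$ in every trade, and honest reporting is a Bayes–Nash equilibrium. By the revelation principle, this covers every equilibrium of every unsubsidized game in which no trader ends with a loss. Let $\mathrm{BAR}_M$ be the supremum of the fair gain over this class.

Feasible truthful mechanisms and bargaining mechanisms both have $\mathbb E[u_S+u_B]\le W$. Symmetry and Jensen's inequality then give
$$\mathbb E\,M(u_S,u_B)\le M\big(\mathbb E\min(u_S,u_B),\,W\big). \tag{2}$$

### 1.2 Our Contributions

- *The Optimal Fair Gain.* For every score and all independent valuations,
$$\tfrac1{60}M(\Pi,W)\le \mathrm{OPT}_M\le M(35\,\Pi,W).$$
The lower bound is attained by a mechanism that does not depend on $M$ (Theorem 5).
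- *The Limits of Approximation.* A constant fraction of the first best can be guaranteed if and only if $M(0,1)>0$ (Corollary 6). The axiom of [BCK26] that one-takes-all splits score zero is exactly the obstruction.
- *The Cost of Posted Prices.* The best posted price has fair gain $\Theta(\Pi_2)$ throughout the Rawls-to-Nash family. This can be a vanishing fraction of the optimum (Proposition 7).
- *Bargaining.* Letting the seller pick from a finite menu of prices yields fair gain $\Omega(\Pi)$. For the Rawlsian score, no bargaining game beats this by more than an iterated logarithm, and some games do beat it by that much (Theorems 8 and 9).
- *Regret Minimization.* The exact benchmark $\mathrm{OPT}_\lambda$ is learnable with regret $O(\sqrt T\log T)$, and $\Omega(\sqrt T)$ is unavoidable (Theorem 10).

### 1.3 Techniques and Challenges

The usual analysis of bilateral trade writes expected gains as linear functions of the allocation, through virtual values. That does not suffice here. Both traders can have large expected gains while the expected minimum is small, because they gain on different events.

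We instead decide who owns each part of the surplus. We cut the price axis into blocks, closing a block only after *both* acceptance probabilities have changed by a factor of four. Inside a block, one trader's acceptance probability is nearly constant, and we say that the other trader owns the block.

Three facts drive the proofs. First, a broker can collect a constant fraction of the *sum* of the blocks' posted-price profits. Second, incentives prevent any mechanism from taking much more than this sum away from the owners. Third, the smaller of the two owned parts of $[S,B]$ has mean at most a constant times this sum.

Under Bayesian incentives, the second fact holds only on average over the opponent's type. Money can then be passed from type to type, and it counts toward the fair gain at every step. We treat these transfers as a flow and bound it across cuts placed at tower-spaced levels. This is the source of the iterated logarithm.

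### 1.4 Related Work

The objectives come from [BCCC24, BCK26], who obtain regret $\widetilde\Theta(T^{2/3})$ against the best posted price. The follow-up [BCC26] continues the study of Hölder objectives for a posted price. Fairness for general mechanisms is studied in [BFM25, BCCF26], where it is imposed on ex ante utilities. We know of no earlier characterization of the optimal *ex post* fair gain, even up to constants.

For efficiency, Brustle et al. [BCWZ17] approximate the second best by letting one trader make an offer. Deng et al. [DMSW22] obtain a constant fraction of the first best, and Liu et al. [LQRW26] show that the best such fraction is $1/2$. The case $\lambda=1$ of Theorem 5 recovers a constant-factor statement of this kind, with a worse constant.

Fixed prices can lose an unbounded factor in efficiency [BD21], and our example in Proposition 7 is of the same type. Dominant-strategy mechanisms that never run a deficit can also lose an unbounded factor [BNS26]. Hajiaghayi et al. [HHPS25] study the efficiency left by a profit-maximizing broker.

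Geometric quantile scales appear in [CGK+17, DMSW22], and our blocks are a two-sided variant. General monotone trade regions are used for profit maximization in [DDFS25]. Global budget balance, and the idea of saving profit to fund later subsidies, are due to Bernasconi et al. [BCCF24]. For the gain from trade, benchmarks stronger than a fixed price are learned in [LPCM26, SLW26].

## 2 The Block Decomposition Lemma

**Lemma 1 (Block Decomposition).** *There are $0=p_0<\dots<p_n\le1$, with $H(p_{n-1})>0=H(p_n)$, such that:*

*(a) For $0\le i\le j<n$, we have $F(p_i)\le4^{i-j}F(p_j)$ and $H(p_j)\le4^{i-j}H(p_i)$.*

*(b) Each block $I_k=(p_{k-1},p_k)$ can be labelled either a seller's block, with $H(p_{k-1})\le4H^\circ(p_k)$, or a buyer's block, with $\mathbb P[S<p_k]\le4F(p_{k-1})$.*

Fix these blocks and labels, and set
$$r_k=\max_{p_{k-1}\le v\le w\le p_k}\pi(v,w),\qquad R=\sum_{k=1}^nr_k.$$
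Let $v_k<w_k$ attain $r_k$.

Let $\ell_k$ be the length of $I_k\cap[S,B]$, which is zero if $S>B$. Let $L_S$ and $L_B$ be the sums of the $\ell_k$ over the seller's blocks and the buyer's blocks. Since $B\le p_n$ almost surely, $L_S+L_B=(B-S)_+$.

**Lemma 2 (Collecting the Block Profits).** *$R\le 5.12\,\Pi$.*

**Lemma 3 (One-Sided Surplus).** *$\mathbb E\min(L_S,L_B)\le\frac83R$.*

The three lemmas are proved in Appendix A.

## 3 A Universal Fair Mechanism

### 3.1 The Optimal Fair Gain

The key inequality needs no budget constraint. It also shows that an outside subsidy raises the bound on the Rawlsian gain by no more than its own amount.

**Theorem 4 (Fairness–Profit Inequality).** *Every monotone $x$ satisfies*
$$\mathbb E\min(u_S,u_B)+\operatorname{pr}(x)\le\tfrac{20}3R\le35\,\Pi.$$
*In particular, $\Pi\le\frac{20}3R$.*

*Proof Sketch.* The left side is the surplus that does not go to the better-off trader. The traders keep the traded surplus of their own blocks, up to an expected total of $4R$. Lemma 3 bounds the rest. The full proof is in Appendix B.1. ∎

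The matching mechanism combines three rules:

- $x^{\rm br}$ is any monotone rule with profit at least $0.95\,\Pi$;
- $x^{\rm grid}$ trades when $[s,b]$ contains some $p_k$;
- $x^{\rm vcg}=\mathbb I\{s\le b\}$ is the Vickrey–Clarke–Groves rule.

Define
$$x^\dagger=\frac{12}{15}\,x^{\rm br}+\frac2{15}\,x^{\rm grid}+\frac{\Pi}{15W}\,x^{\rm vcg}.$$
It is implemented with the deterministic prices given after (1). The three rules' gains are therefore added before the score is applied.

**Theorem 5 (Optimal Fair Gain).** *For all independent valuations, $x^\dagger$ is feasible, and every score $M$ satisfies*
$$\tfrac1{60}M(\Pi,W)\le V_M(x^\dagger)\le\mathrm{OPT}_M\le M(35\,\Pi,W).$$
*Moreover, $\Pi/2\le\mathrm{OPT}_{-\infty}\le35\,\Pi$.*

*Proof Sketch.* The upper bound follows from Theorem 4 and (2). In $x^\dagger$, the third rule gives both traders a share of order $\Pi/W$ of every surplus. The second gives one trader a constant share, and the first pays for both. The full proof is in Appendix B.2. ∎

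Taking $M=M_1$ shows that $x^\dagger$ also leaves the traders a constant fraction of $W$. Up to constants, the platform need not choose a fairness level, and it need not trade fairness against efficiency.

### 3.2 Comparison with the First Best and with Posted Prices

**Corollary 6 (Approximating the First Best).** *There are universal $c,C>0$ such that, with $\ell=\log_2(2/W)$, every instance and every score satisfy $\mathrm{OPT}_M\ge cW\,M(1/\ell,1)$. Along a sequence of instances with $W\to0$, every score satisfies $\mathrm{OPT}_M\le CW\,M(1/\ell,1)$. Hence $\mathrm{OPT}_M/W$ is bounded away from zero if and only if $M(0,1)>0$.*

The worst-case fraction is of order $1/\ell$ for Rawls and $1/\sqrt\ell$ for Nash.

Let $G^\star_\lambda$ be the fair gain of the best single posted price, which is the benchmark of [BCK26].

**Proposition 7 (Posted Prices).** *For all $\lambda\in[-\infty,0]$, we have $\Pi_2/2\le G_\lambda^\star\le4\Pi_2$. For every $n$ there is an instance on which $G^\star_\lambda\le4W/n$ and $\mathrm{OPT}_\lambda\ge W/11$ for all these $\lambda$.*

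Both results are proved in Appendix B.3.

## 4 Bargaining Guarantees

We now forbid subsidies in every trade and ask only for Bayesian incentives. Let $y_0=1$ and $y_{m+1}=2^{y_m}$. Write $\log^*y$ for the least $m$ with $y_m\ge y$.

In a *menu game*, the platform announces finitely many prices. The seller names one or leaves, and the buyer accepts or rejects. The platform keeps nothing.

**Theorem 8 (Fair Gain of Bargaining).** *For all independent valuations and every score,*
$$\frac{\Pi}{300}\le\mathrm{BAR}_M\le M\Big(53\big(2+\log^*\tfrac W\Pi\big)\Pi,\;W\Big).$$
*The lower bound is attained by a menu game.*

*Proof Sketch.* The menu uses well-separated blocks whose profits dominate those of their neighbours. For the upper bound, we assign each type a wealth and show that only $O(R)$ money can flow downward across any wealth level. Capacity bounds show that about $\log^*(W/\Pi)$ levels suffice. The full proof is in Appendices C.1 and C.2. ∎

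Since $M_\lambda\le2^{-1/\lambda}\min$, this determines $\mathrm{BAR}_\lambda$ for each fixed $\lambda<0$, up to constants and the iterated logarithm. That factor cannot be removed.

**Theorem 9 (The Iterated Logarithm Is Necessary).** *For every integer $K\ge2$ there is an independent instance with $\log^*(W/\Pi)\le K+2$ and $\mathrm{BAR}_{-\infty}\ge K\Pi/16$. The mechanism attaining this has $P_S=P_B$.*

*Proof Sketch.* Types are grouped into $K+1$ classes. Each middle class pays to the class below, in expectation, exactly what it receives from the class above. The full proof is in Appendix C.3. ∎

## 5 Regret Guarantees

Suppose now that the laws are unknown. In round $t$, the platform announces a truthful mechanism $x_t$. A fresh independent copy $(S_t,B_t)$ of $(S,B)$ is reported, and the realized profit is added to a balance that starts at zero. Reports are richer feedback than the two bits of [BCK26], so their $T^{2/3}$ lower bound does not apply. Define
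$$\mathrm{Reg}_\lambda(T)=T\cdot\mathrm{OPT}_\lambda-\mathbb E\sum_{t\le T}V_\lambda(x_t).$$

> **Algorithm 1 (Save or Share).** In round $t$, form the product of the two empirical marginals. In round 1, use any product law.
> 1. If the balance is below $1$, post the pair $v\le w$ of largest empirical profit, run as a direct mechanism.
> 2. Otherwise, run a monotone rule that maximizes the empirical fair gain subject to nonnegative empirical profit.

Averaging a rule over the gaps between consecutive sample values preserves monotonicity and both empirical quantities. Step 2 is therefore a concave program in $O(t^2)$ variables.

**Theorem 10 (Regret against the Optimal Fair Mechanism).** *There are universal $c,C>0$ such that the following holds for all $\lambda\in[-\infty,0]$ and $T\ge1$. Algorithm 1 never has a negative balance, and $\mathrm{Reg}_\lambda(T)\le C\sqrt T\ln(2T)$ on every independent instance. Every policy whose expected final balance is always nonnegative has $\mathrm{Reg}_\lambda(T)\ge c\sqrt T$ on some independent instance.*

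*Proof Sketch.* By (1), the function $M_\lambda(u_S,u_B)$ is monotone, so accurate marginals evaluate all mechanisms at once. Saving costs only a logarithmic factor. The full proof, including the lower bound, is in Appendix D. ∎

## 6 Dropping Independence or the Ex Post Constraints

Truthful mechanisms impose incentives ex post, and bargaining mechanisms impose the budget ex post. One of these requirements is needed, and so is independence.

**Proposition 11 (Necessity of the Assumptions).** *The ratio of the Rawlsian gain to $\Pi$ is unbounded in each of the following cases:*

*(i) correlated valuations, with a single posted price;*

*(ii) independent valuations, with Bayesian incentives and a budget balanced only in expectation.*

*In both cases the gain can equal $W/2$ while $\Pi/W\to0$.*

The proof is in Appendix B.3.

## 7 Further Directions

Our constants are not optimized, and the largest value of $\mathrm{OPT}_{-\infty}/\Pi$ is unknown. For the Nash score, Theorem 8 leaves the order of the bargaining optimum undetermined. It would also be useful to know how little communication suffices to approach $\mathrm{OPT}_\lambda$, and whether Theorem 5 extends to markets with many traders.

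## Appendix A. Proofs for the Block Decomposition

### A.1 Proof of Lemma 1

Put $p_0=0$. Then $H(p_0)>0$, because $W>0$. Given $p_{k-1}$ with $H(p_{k-1})>0$, let $p_k$ be the least $p\in[p_{k-1},1]$ with
$$F(p)\ge4F(p_{k-1})\quad\text{and}\quad H(p)\le H(p_{k-1})/4. \tag{3}$$
If no $p$ satisfies (3), put $p_k=1$. Right-continuity makes this well defined, and $p_k>p_{k-1}$. Stop at the first $n$ with $H(p_n)=0$.

Since $H(1)=0$, every $p_k$ with $k\ge1$ and $H(p_k)>0$ satisfies (3). This gives (a).

To see that the construction stops, fix $z$ with $F(z)H(z)>0$. By (a), only finitely many $p_k$ lie below $z$, where $H\ge H(z)$. Only finitely many lie above $z$, where $F\ge F(z)$.

For (b), suppose that the second inequality in (3) fails for all $p<p_k$. Letting $p\uparrow p_k$ gives $H^\circ(p_k)\ge H(p_{k-1})/4$. Otherwise it holds on some interval $[p',p_k)$. The first inequality must fail there, so $\mathbb P[S<p_k]\le4F(p_{k-1})$. ∎

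### A.2 Proof of Lemma 2

**Lemma 12 (Staircases).** *Let $v^1\le\dots\le v^m$ and $w^1\le\dots\le w^m$, with $v^l\le w^l$. Let $x$ trade when $s\le v^l$ and $b\ge w^l$ for some $l$. Then*
$$\operatorname{pr}(x)=\sum_{l\le m}\pi(v^l,w^l)-\sum_{l<m}\pi(v^l,w^{l+1}).$$

*Proof.* Upon trade, the indices $l$ with $s\le v^l$ and $b\ge w^l$ form an interval $[i,j]$. By (1), $u_S=v^j-s$ and $u_B=b-w^i$. The platform earns
$$w^i-v^j=\sum_{l=i}^j(w^l-v^l)-\sum_{l=i}^{j-1}(w^{l+1}-v^l).$$
Both $l$ and $l+1$ lie in $[i,j]$ exactly when $s\le v^l$ and $b\ge w^{l+1}$. Take expectations. ∎

**Lemma 13 (Distant Prices).** *If $j<k$, $v\in[p_{j-1},p_j]$ and $w\in(p_{k-1},p_k]$, then*
$$\pi(v,w)\le4^{1-(k-j)}(r_j+r_k)+4^{2-(k-j)}\sum_{j<i<k}r_i.$$

*Proof.* Split the length $w-v$ along the blocks. We have $F(v)\le F(p_j)$ and $H^\circ(w)\le H(p_{k-1})$. By Lemma 1(a),
$$H^\circ(w)\le4^{i+1-k}H^\circ(p_i)\ \text{ for } i<k,\qquad F(v)\le4^{j+1-i}F(p_{i-1})\ \text{ for } i>j.$$
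So the first piece contributes at most $4^{j+1-k}\pi(v,p_j)$, and the last at most $4^{j+1-k}\pi(p_{k-1},w)$. A middle block $i$ contributes at most $4^{j+2-k}\pi(p_{i-1},p_i)$. ∎

For each residue class modulo $4$, apply Lemma 12 to the pairs $(v_k,w_k)$ with $k$ in that class. Add the four profits and use Lemma 13:
$$4\Pi\ge R-\sum_{k\le n-4}\pi(v_k,w_{k+4})\ge\Big(1-\frac2{64}-\frac3{16}\Big)R=\frac{25}{32}R.$$
This proves Lemma 2. ∎

### A.3 Proof of Lemma 3

For nonnegative numbers, $\min(\sum_ja_j,\sum_kb_k)\le\sum_{j,k}\min(a_j,b_k)$. Hence
$$\min(L_S,L_B)\le\sum_{j<k}\min(\ell_j,\ell_k).$$

Fix $j<k$. If $F(p_j)=0$, then $\ell_j=0$ almost surely, so assume $F(p_j)>0$. For $u>0$, the event $\min(\ell_j,\ell_k)>u$ requires both blocks to be longer than $u$. It also requires $S\le p_j-u$ and $B\ge p_{k-1}+u$. For such $u$, the definitions of $r_j$ and $r_k$ give
$$F(p_j-u)\le\frac{r_j}{uH(p_j)},\qquad H^\circ(p_{k-1}+u)\le\frac{r_k}{uF(p_{k-1})}.$$
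By independence, the event has probability at most $\min(\alpha,\beta/u^2)$, where
$$\alpha=F(p_j)H(p_{k-1}),\qquad\beta=\frac{r_jr_k}{H(p_j)F(p_{k-1})}.$$
Integrating over $u$ and using Lemma 1(a),
$$\mathbb E\min(\ell_j,\ell_k)\le2\sqrt{\alpha\beta}\le2\sqrt{r_jr_k}\,4^{j+1-k}\le(r_j+r_k)\,4^{j+1-k}.$$
In the sum over $j<k$, each $r_i$ has total weight at most $2\sum_{d\ge0}4^{-d}=8/3$. ∎

## Appendix B. Proofs for Truthful Mechanisms

### B.1 Proof of Theorem 4

Define
$$a_k=\begin{cases}\max_{v\in\bar I_k}(p_k-v)F(v)&\text{for a seller's block},\\ \max_{w\in\bar I_k}(w-p_{k-1})H^\circ(w)&\text{for a buyer's block}.\end{cases}$$
The definition of $r_k$ and Lemma 1(b) give
$$\begin{aligned}a_kH(p_k)&\le r_k,&a_kH(p_{k-1})&\le4r_k&&\text{for a seller's block},\\ a_kF(p_{k-1})&\le r_k,&a_k\mathbb P[S<p_k]&\le4r_k&&\text{for a buyer's block}.\end{aligned}\tag{4}$$

**Lemma 14 (Owners Keep Their Blocks).** *For a seller's block and a nonincreasing $q:[0,1]\to[0,c]$,*
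$$\mathbb E\int_{I_k\cap[S,1]}\big(q(S)-q(z)\big)\,dz\le c\,a_k.$$
*For a buyer's block and a nondecreasing $q:[0,1]\to[0,c]$, the same bound holds for $\mathbb E\int_{I_k\cap[0,B]}(q(B)-q(z))\,dz$.*

*Proof.* For $z\ge S$, we have $q(S)-q(z)=\int_0^c\mathbb I\{q(S)>y\ge q(z)\}\,dy$. Fix $y$ and let $v=\sup\{s:q(s)>y\}$, with $\sup\emptyset=0$. The indicator vanishes unless $S\le v\le z$. Level $y$ therefore contributes at most $F(v)\,|I_k\cap[v,1]|\le a_k$. The buyer's case is symmetric. ∎

Write $x=x(S,B)$ and define
$$D_S=\sum_{k\text{ seller's}}\int_{I_k\cap[S,B]}\big(x-x(z,B)\big)dz,\qquad D_B=\sum_{k\text{ buyer's}}\int_{I_k\cap[S,B]}\big(x-x(S,z)\big)dz.$$
Both are nonnegative. The $k$-th term of $D_S$ vanishes unless $B>p_{k-1}$. Condition on $B$ and apply Lemma 14 to $q=x(\cdot,B)$. By (4), that term has mean at most $a_kH(p_{k-1})\le4r_k$. The terms of $D_B$ are bounded in the same way, so $\mathbb E[D_S+D_B]\le4R$.

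By (1), $u_S\ge xL_S-D_S$ and $u_B\ge xL_B-D_B$. Since $B-S\le L_S+L_B$,
$$x\cdot(B-S)-\max(u_S,u_B)\le\min(L_B+D_S,\;L_S+D_B)\le\min(L_S,L_B)+D_S+D_B.$$
The left side has mean $\mathbb E\min(u_S,u_B)+\operatorname{pr}(x)$. By Lemma 3, the right side has mean at most $\frac83R+4R=\frac{20}3R$. By Lemma 2, this is at most $35\,\Pi$. ∎

### B.2 Proof of Theorem 5

The upper bounds follow from Theorem 4 and (2).

*The VCG rule.* By (1), $x^{\rm vcg}$ gives each trader $(b-s)_+$. Its profit is $-W$.

*The grid rule.* Apply Lemma 12 to the pairs $(p_k,p_k)$. This gives
$$\operatorname{pr}(x^{\rm grid})=-\sum_k\pi(p_{k-1},p_k)\ge-R.$$
Suppose that the grid points in $[s,b]$ are $p_i,\dots,p_j$. The gains are then $p_j-s$ and $b-p_i$, so the larger is at least $(b-s)/2$.

Next,
$$\mathbb E[x^{\rm grid}\cdot(B-S)]=\int_0^1\mathbb P[S\le z<B,\ x^{\rm grid}=1]\,dz\ge\frac W4. \tag{5}$$
Indeed, for $z$ in a seller's block $I_k$, the probability is at least $F(z)H^\circ(p_k)$. For $z$ in a buyer's block, it is at least $F(p_{k-1})H(z)$. By Lemma 1(b), each is at least $F(z)H(z)/4$.

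*The combination.* The weights in $x^\dagger$ sum to at most one, so $x^\dagger$ is a monotone rule. Gains and profit are linear in the rule. By Lemma 2,
$$15\operatorname{pr}(x^\dagger)\ge11.4\,\Pi-2R-\Pi\ge0.$$
Whenever $x^{\rm grid}(s,b)=1$, both gains under $x^\dagger$ are at least $\frac{\Pi}{15W}(b-s)$, and one is at least $\frac1{15}(b-s)$. By (5),
$$V_M(x^\dagger)\ge\frac W4\cdot\frac1{15}M\Big(\frac\Pi W,1\Big)=\frac{M(\Pi,W)}{60}.$$

*The Rawlsian constant.* Take any $x$ with profit $\Pi'>0$, and set $\theta=\Pi'/(\Pi'+W)$. The rule $(1-\theta)x+\theta x^{\rm vcg}$ has zero profit. Its Rawlsian gain is at least $\theta W\ge\Pi'/2$. Let $\Pi'\to\Pi$. ∎

### B.3 Proofs of Corollary 6 and Propositions 7 and 11

**Lemma 15 (Surplus and Posted Profit).** *For $\varepsilon\in(0,1)$, we have $W\le\varepsilon+8\lceil\log_2(1/\varepsilon)\rceil\,\Pi_2$.*

*Proof.* Prices with $\min(F,H)\le\varepsilon$ contribute at most $\varepsilon$ to $\int FH$. The remaining prices form at most $2\lceil\log_2(1/\varepsilon)\rceil$ intervals on which both $\lfloor\log_2(1/F)\rfloor$ and $\lfloor\log_2(1/H)\rfloor$ are constant. For $v<w$ in one such interval, $\int_v^wFH\le4\pi(v,w)\le4\Pi_2$. ∎

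**Lemma 16 (The Equal-Revenue Instance).** *Let $N\ge1$, $Z=1-2^{-N}$ and $0<\sigma\le2^{-N-1}$. Let $X,Y$ be i.i.d. with $\mathbb P[X=2^i]=2^{-i}/Z$ for $1\le i\le N$. If $S=\frac12-\sigma X$ and $B=\frac12+\sigma Y$, then $W=2\sigma N/Z$ and $\Pi=4\sigma$.*

*Proof.* We have $\mathbb EX=N/Z$, which gives $W$. Also, $y\,\mathbb P[X\ge y]\le2$ for all $y$.

A monotone rule is the average of the deterministic monotone rules $\mathbb I\{x>y\}$ over $y\in[0,1]$. So it suffices to bound the profit of deterministic rules. Under such a rule, given $S$, the buyer faces a threshold price. The expected excess of her payment over $\frac12$, counted on trades, is thus at most $2\sigma$. The same holds for the shortfall of the seller's price below $\frac12$. Hence $\Pi\le4\sigma$, and posting $\frac12\mp2\sigma$ attains this. ∎

*Proof of Corollary 6.* Lemma 15 with $\varepsilon=W/2$ gives $\Pi\ge W/(32\ell)$. Lemma 16 with $\sigma=2^{-N-1}$ has $\ell\le N+1$ and $\Pi/W\le2/N\le4/\ell$. Apply Theorem 5 in both cases. The last claim follows from the monotonicity and continuity of $M$. ∎

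*Proof of Proposition 7.* The price $(v+w)/2$ has Rawlsian gain at least $\pi(v,w)/2$. This gives the lower bound.

For the upper bound, fix $p$ with $F(p)H^\circ(p)>0$. We have
$$\mathbb P[p-S\ge y^2]\le\min\Big\{F(p),\frac{\Pi_2}{y^2H^\circ(p)}\Big\}.$$
Integrating over $y>0$ gives $\mathbb E\sqrt{(p-S)_+}\le2\sqrt{\Pi_2F(p)/H^\circ(p)}$. Symmetrically, $\mathbb E\sqrt{(B-p)_+}\le2\sqrt{\Pi_2H^\circ(p)/F(p)}$. By independence, the Nash gain of $p$ is the product of these two expectations, so it is at most $4\Pi_2$. Finally, $M_\lambda\le M_0$.

For the example, take laws supported on multiples of $1/n$, with
$$F(k/n)=4^{k+1-n}\quad(0\le k<n),\qquad H^\circ(k/n)=4^{1-k}\quad(1\le k\le n).$$
Then $W=4^{1-n}$, and $\pi(j/n,(j+d)/n)=d\,4^{1-d}W/n$. Hence $\Pi_2=W/n$. The construction of Lemma 1 gives $p_k=k/n$, so $R=W$. Therefore $\mathrm{OPT}_\lambda\ge\Pi/2\ge W/10.24$. ∎

*Proof of Proposition 11.* (i) Take $Y=X$ in Lemma 16. The price $\frac12$ has Rawlsian gain $W/2\ge\sigma N$. For a deterministic monotone rule, let $\xi$ be the least value of $X$ that trades. When $X\ge\xi$, monotonicity and (1) give each trader at least $\sigma(X-\xi)$. The profit is therefore at most $2\sigma\xi\,\mathbb P[X\ge\xi]\le4\sigma$.

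(ii) Use Lemma 16 with $\sigma=4^{-N-1}$. Always trade, at the prices that give each trader $\sigma XY/\mathbb EX$. These prices lie in $[0,1]$. Each trader's expected price is $\frac12$ whatever that trader reports. Honesty is thus an equilibrium, and the expected profit is zero. The Rawlsian gain is $\sigma\mathbb EX=W/2$. ∎

## Appendix C. Proofs for Bargaining Guarantees

### C.1 The Menu Game

Call block $k$ *dominant* if $r_k>0$ and $r_i\le2^{|i-k|}r_k$ for all $i$. Given $j$, any $k$ that maximizes $2^{-|j-k|}r_k$ is dominant, by the triangle inequality. It also satisfies $r_j\le2^{-|j-k|}r_k$. Summing over $j$ gives $R\le3\sum_{k\text{ dominant}}r_k$.

Hence some set $J$ of dominant indices, all congruent modulo $7$, has $\sum_{k\in J}r_k\ge R/21$. The menu consists of the prices $m_k=(v_k+w_k)/2$ for $k\in J$.

The buyer accepts when $B$ is at least the named price. A seller of type $s$ who names $m$ thus expects $(m-s)H^\circ(m)$.

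Fix $k\in J$. If $k+d\in J$ with $d\ge7$, then Lemma 13 and dominance give
$$\pi(v_k,m_{k+d})\le4^{2-d}\,2^{d+1}r_k\le r_k/4<r_k/2\le\pi(v_k,m_k).$$
So type $v_k$ strictly prefers $m_k$ to every higher menu price. Every type $s\le v_k$ does too, because $H^\circ$ is nonincreasing.

Let $A_k=(p_{k-7},v_k]$, or $A_k=[0,v_k]$ if $k\le7$. A seller in $A_k$ gains nothing from lower menu prices and gains a positive amount from $m_k$. Such a seller names $m_k$.

The sets $A_k$ are disjoint, and $\mathbb P[S\in A_k]\ge(1-4^{-6})F(v_k)$ by Lemma 1(a). If $S\in A_k$ and $B\ge w_k$, both traders gain at least $(w_k-v_k)/2$. The Rawlsian gain is therefore at least
$$\frac{1-4^{-6}}2\cdot\frac R{21}\ge\frac\Pi{300},$$
using $\Pi\le\frac{20}3R$. Every score dominates the minimum, so the lower bound in Theorem 8 follows. ∎

### C.2 The Upper Bound

Fix a bargaining mechanism. Measure what each trader gives up from that trader's own blocks by
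$$\tau_S=xL_S-u_S,\qquad\tau_B=xL_B-u_B,\qquad g_S=(\tau_S)_+,\qquad g_B=(\tau_B)_+.$$
Individual rationality gives $g_S\le L_S$ and $g_B\le L_B$. The absence of subsidies gives $\tau_S+\tau_B\ge0$, and hence
$$\tau_S\ge g_S-g_B,\qquad\tau_B\ge g_B-g_S. \tag{6}$$
In particular, $u_S\le L_S+g_B$ and $u_B\le L_B+g_S$. By Lemma 3,
$$\mathbb E\min(u_S,u_B)\le\tfrac83R+\mathbb E[g_S+g_B]. \tag{7}$$

*Step 1: net payments are small.* We claim that, for all Borel sets $A,A'$,
$$\mathbb E[\tau_S;S\in A]+\mathbb E[\tau_B;B\in A']\le4R. \tag{8}$$

For a seller type $s$, put $q(s)=\mathbb E\,x(s,B)$ and $U(s)=\mathbb E\,u_S(s,B)$. Consider the function
$$z\mapsto\max\Big\{0,\ \sup_{s'}\big[U(s')+(s'-z)q(s')\big]\Big\},$$
where $s'$ ranges over seller types. It is convex, nonincreasing and nonnegative. By the equilibrium condition, it equals $U(s)$ at each type $s$ and has $-q(s)$ as a subgradient there. Choosing subgradients elsewhere extends $q$ to a nonincreasing, nonnegative function on $[0,1]$, with $U(s)\ge\int_s^1q$.

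For a seller's block, let $q_k=\min(q,H(p_{k-1}))$. For $z\in I_k$, we have $\mathbb E[x(s,B);B\ge z]\le q_k(s)$. Therefore
$$\mathbb E[\tau_S\mid S=s]\le\sum_{k\text{ seller's}}\int_{I_k\cap[s,1]}\big(q_k(s)-q_k(z)\big)\,dz.$$
The right side is nonnegative. By Lemma 14 and (4), its mean is at most $4\sum_{k\text{ seller's}}r_k$. For the buyer, truncate at $\mathbb P[S<p_k]$ and argue in the same way. Adding the two bounds proves (8).

*Step 2: wealth.* Define
$$\omega_S=\frac{(p_k-S)F(p_k)}{a_k}\quad\text{if $S$ lies in a seller's block $I_k$ with $a_k>0$},$$
$$\omega_B=\frac{(B-p_{k-1})H(p_{k-1})}{a_k}\quad\text{if $B$ lies in a buyer's block $I_k$ with $a_k>0$}.$$
In all other cases the wealth is zero. For $y>0$, the definition of $a_k$ gives
$$\mathbb P[S\in I_k,\ \omega_S\ge y]\le\frac{F(p_k)}y,\qquad\mathbb P[B\in I_k,\ \omega_B\ge y]\le\frac{H(p_{k-1})}y. \tag{9}$$

Let $\mu$ be the measure on pairs $(\alpha,\beta)$, the payer's and the receiver's wealth, defined by
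$$\mu(E)=\mathbb E[g_S;(\omega_S,\omega_B)\in E]+\mathbb E[g_B;(\omega_B,\omega_S)\in E].$$
Its total mass is $\mathbb E[g_S+g_B]$.

*Step 3: capacities.* We claim that, for $y,y'\ge1$,
$$\mu\{\alpha\le1\}\le8R,\qquad\mu\{\alpha\le y',\ \beta\ge y\}\le\frac{4(2+\ln y')}{3y}R,\qquad\mu\{\beta\ge y\}\le\frac{4W}{3y}. \tag{10}$$
Since $g_S\le L_S$ and $g_B\le L_B$, we bound the contribution of each $\ell_k$.

Take a seller's block and let $\xi_k=|I_k\cap[S,1]|$. Then $\ell_k\le\xi_k\,\mathbb I\{B>p_{k-1}\}$. If $a_k=0$, then $\xi_k=0$ almost surely. Otherwise, separate the cases $S\le p_{k-1}$ and $S\in I_k$, and use (9):
$$\mathbb E[\xi_k;\omega_S\le y']\le|I_k|F(p_{k-1})+a_k\int_0^{y'}\min(1,1/u)\,du\le a_k(2+\ln y').$$
If $B>p_{k-1}$ and $\omega_B\ge y$, then $B$ lies in a block $j>k$. By (9) and Lemma 1(a),
$$\mathbb P[B>p_{k-1},\ \omega_B\ge y]\le\sum_{j>k}\frac{H(p_{j-1})}y\le\frac{4H(p_k)}{3y}.$$
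Also, $H(p_k)\,\mathbb E\xi_k\le\int_{I_k}FH$. By independence and (4), the block contributes to the three quantities in (10) at most
$$8r_k,\qquad\frac{4(2+\ln y')}{3y}r_k,\qquad\frac4{3y}\int_{I_k}FH.$$

For a buyer's block, use $\xi_k=|I_k\cap[0,B]|$ together with
$$\mathbb P[S<p_k,\ \omega_S\ge y]\le\sum_{j<k}\frac{F(p_j)}y\le\frac{4F(p_{k-1})}{3y}.$$
The same three bounds result. Summing over $k$ proves (10).

*Step 4: cuts.* Fix $y\ge1$. Apply (8) to the types of wealth at least $y$, and use (6):
$$\mathbb E\big[(g_S-g_B)\big(\mathbb I\{\omega_S\ge y\}-\mathbb I\{\omega_B\ge y\}\big)\big]\le4R.$$
The left side equals $\mu\{\beta<y\le\alpha\}-\mu\{\alpha<y\le\beta\}$. By (10) and $2+\ln y\le2y$,
$$\mu\{\beta<y\le\alpha\}\le4R+\tfrac83R=\tfrac{20}3R. \tag{11}$$

*Step 5: covering.* Let $h=\log^*(W/\Pi)$. Every pair $(\alpha,\beta)$ lies in one of the following sets:

- $\{\alpha\le1\}$, of mass at most $8R$;
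- $\{\beta\ge y_h\}$, of mass at most $\frac43\Pi$;
- $\{\beta<y_m\le\alpha\}$ for some $0\le m\le h$, each of mass at most $\frac{20}3R$;
- $\{\alpha\le y_m,\ \beta\ge y_{m-1}\}$ for some $1\le m\le h$, each of mass at most $\frac43(2+\ln2)R\le3.6R$.

Indeed, outside the first two sets, take the least $m$ with $\beta<y_m$ and compare $\alpha$ with $y_m$. The mass bounds come from (10) and (11).

By (7) and Lemma 2,
$$\mathbb E\min(u_S,u_B)\le(17.34+10.27h)R+\tfrac43\Pi\le53(2+h)\,\Pi.$$
Inequality (2) completes the proof of Theorem 8. ∎

### C.3 Proof of Theorem 9

Let $N_0=1$ and $N_m=N_{m-1}+2^{N_{m-1}}$. Induction gives $N_m+2\le y_{m+2}$. Take the instance of Lemma 16 with $N=N_K$. Then $W/\Pi\le N$, so $\log^*(W/\Pi)\le K+2$.

*Transfers.* Partition the values of $X$ into the classes $C_0=\{2\}$ and $C_m=\{2^i:N_{m-1}<i\le N_m\}$ for $1\le m\le K$. Let $c_m=|C_m|$. Then $\mathbb E[X;X\in C_m]=c_m/Z$, and $c_m=\max C_{m-1}$ for $m\ge1$.

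For $X\in C_m$ and $Y\in C_{m-1}$, set
$$t(X,Y)=-t(Y,X)=\frac{XY}{8c_mc_{m-1}}\le\frac X8.$$
Set $t=0$ on all other pairs. The expected transfer $\theta(X)=\mathbb E_Y\,t(X,Y)$ equals $-1/(4Z)$ on $C_0$, zero on $C_1,\dots,C_{K-1}$, and $X/(8Zc_K)$ on $C_K$. In particular, $\theta$ is nondecreasing.

*Allocation.* Define $\gamma(2)=0$ and
$$\gamma(2^i)-\gamma(2^{i-1})=2^{-i}\big(\theta(2^i)-\theta(2^{i-1})\big).$$
The first increment is $1/(16Z)$. Each of the $c_K$ increments that end in $C_K$ is at most $1/(8Zc_K)$. All other increments vanish. So $\gamma$ is nondecreasing, with $0\le\gamma\le3/(16Z)\le1/4$.

The mechanism trades with probability $x=\frac12+\gamma(X)+\gamma(Y)$, at the single price $\frac12-\sigma t(X,Y)/x$. The gains are
$$u_S=\sigma(xX-t),\qquad u_B=\sigma(xY+t).$$
If $t>0$, then $xX\ge4t$. If $t<0$, then $xY\ge4|t|$. Thus $\min(u_S,u_B)\ge\sigma|t|$ in all cases, and the price lies in $[S,B]$.

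*Incentives.* By the antisymmetry of $t$, either trader, with type $X$ and report $X'$, expects
$$\sigma\Big(X\big(\tfrac12+\mathbb E\gamma(Y)+\gamma(X')\big)-\theta(X')\Big).$$
Raising the report from $2^{i-1}$ to $2^i$ changes this by $\sigma(X-2^i)(\gamma(2^i)-\gamma(2^{i-1}))$. The change is nonnegative up to the true type and nonpositive beyond it. Honest reporting is therefore optimal.

*Value.* Each of the $2K$ ordered pairs of adjacent classes contributes $1/(8Z^2)$ to $\mathbb E|t|$. The Rawlsian gain is at least $\sigma K/4=K\Pi/16$. ∎

## Appendix D. Proofs for Regret Guarantees

### D.1 The Upper Bound

A round's profit lies in $[-1,1]$, and it is nonnegative in a saving round (Step 1). So the balance never becomes negative.

If $\mathrm{OPT}_\lambda\le1/T$, the regret is at most $1$. Otherwise, $\mathrm{OPT}_\lambda\le W/2$ and Lemma 15 with $\varepsilon=1/T$ give
$$\Lambda:=\mathrm{OPT}_\lambda/\Pi_2\le8\lceil\log_2T\rceil.$$

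*Estimation.* Let $\Delta_t$ be the sum of the sup-norm errors of the two distribution functions used in round $t$. By the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90], each error exceeds $u$ with probability at most $2e^{-2(t-1)u^2}$. Hence $\sum_{t\le T}\mathbb E\Delta_t=O(\sqrt T)$.

The true and empirical means of any monotone $f:[0,1]^2\to[0,1]$ differ by at most $\Delta_t$. To see this, replace one marginal at a time and integrate over the level sets of $f$, whose sections are half-lines.

For monotone $x$, the functions
$$x,\quad xb,\quad x\cdot(1-s),\quad u_S,\quad u_B,\quad M_\lambda(u_S,u_B)$$
are all monotone with values in $[0,1]$. The profit is the mean of $xb+x\cdot(1-s)-x-u_S-u_B$. So, uniformly over all rules, $V_\lambda$ is estimated within $\Delta_t$ and $\operatorname{pr}$ within $5\Delta_t$. Likewise, $\pi$ is estimated within $\Delta_t$.

*Sharing rounds.* The rule chosen in Step 2 has $\operatorname{pr}(x_t)\ge-5\Delta_t$. We claim that
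$$V_\lambda(x_t)\ge\mathrm{OPT}_\lambda-(2+5\Lambda)\Delta_t. \tag{12}$$
This is trivial if $\eta=5\Delta_t/\Pi_2\ge1$. Otherwise, mix any feasible $x$ with the best posted pair, giving the pair weight $\eta$. The mixture has profit at least $5\Delta_t$, so it is empirically feasible. Its fair gain is at least $(1-\eta)V_\lambda(x)$. Empirical optimality of $x_t$ now gives (12).

*Saving rounds.* In these rounds, $\operatorname{pr}(x_t)\ge\Pi_2-2\Delta_t$. Let $\nu$ be their number up to time $T$. Let $Q_t$ be the balance after round $t$ minus $\sum_{i\le t}\operatorname{pr}(x_i)$. This is a martingale whose increments have variance at most one. Doob's inequality gives $\mathbb E\max_{t\le T}|Q_t|\le2\sqrt T$.

Just after the last saving round, the balance is below $2$. Hence
$$\nu\,\Pi_2\le2+5\sum_{t\le T}\Delta_t+\max_{t\le T}|Q_t|.$$
Each saving round costs at most $\mathrm{OPT}_\lambda=\Lambda\Pi_2$. Together with (12),
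$$\mathrm{Reg}_\lambda(T)\le\Lambda(2+2\sqrt T)+(2+10\Lambda)\sum_{t\le T}\mathbb E\Delta_t=O\big(\sqrt T\ln(2T)\big).$$
∎

### D.2 The Lower Bound

Let $\rho=2^{1/(1-\lambda)}\in[1,2]$ and $\kappa=M_\lambda(1,\rho)/(2+\rho)$. Then
$$M_\lambda(a,b)\le\kappa(2a+b),\qquad\text{with equality when }b=\rho a.$$
For finite $\lambda$, this is the tangent-plane inequality at $(1,\rho)$. For $\lambda=-\infty$, it is immediate. Taking $a=b$ shows that $\kappa\ge1/3$.

*Instances.* In instance $\delta$, let $S=0$. Let $B$ equal $\frac19,\frac13,1$ with probabilities $\frac12-\delta,\ \frac14+\delta,\ \frac14$. We use $\delta=\pm\varepsilon$ with $\varepsilon=1/(70\sqrt T)$.

For a monotone $x$, write
$$\mathrm{rev}=\mathbb E[xB-u_B],\qquad\mathrm{sur}=\mathbb E\,u_B,\qquad\Phi_\delta(x)=2\,\mathrm{rev}+\mathrm{sur}.$$
Offering the buyer one of the three atoms as a price gives:

| price | $9\,\mathrm{rev}$ | $9\,\mathrm{sur}$ | $9\,\Phi_\delta$ |
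|---|---|---|---|
| $1/9$ | $1$ | $5/2+2\delta$ | $9/2+2\delta$ |
| $1/3$ | $3/2+3\delta$ | $3/2$ | $9/2+6\delta$ |
| $1$ | $9/4$ | $0$ | $9/2$ |

*The benchmarks.* Let $x(0,\cdot)$ be the allocation of a lottery over these prices with $\mathrm{sur}=\rho\cdot\mathrm{rev}$. Extend it by $x(s,b)=u_B(0,b)/\rho$ for $s>0$. This rule is monotone, since $u_B(0,b)\le x(0,b)$. At $s=0$ it has $u_S=u_B/\rho$. Its profit is therefore zero, and its fair gain is $\kappa\Phi_\delta(x)$.

For $\delta=\varepsilon$, mix the first two prices. The ratio $\mathrm{sur}/\mathrm{rev}$ exceeds $2$ when the second price has weight $1/5$, and is below $1$ when it has weight $1$. So the ratio equals $\rho$ at some weight of at least $1/5$.

For $\delta=-\varepsilon$, some mixture of the first and third prices has ratio $\rho$. By the table, the two optima sum to at least $\kappa(1+\frac4{45}\varepsilon)$.

*Any policy.* The tangent inequality gives
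$$V_\lambda(x)+2\kappa\operatorname{pr}(x)\le\kappa\Phi_\delta(x).$$
Let $f(b)=2b\,x(0,b)-u_B(0,b)$. This function is nondecreasing, with $0\le f(b)\le2b$. Hence $\Phi_\delta(x)=\Phi_0(x)+\delta\psi(x)$, where $\psi(x)=f(\frac13)-f(\frac19)\in[0,\frac23]$.

Moreover, $\Phi_0(x)\le\frac12$. Indeed, $x(0,\cdot)$ is a mixture of threshold rules, and raising a threshold to the lowest accepted atom does not decrease $\Phi_0$.

The per-round Kullback–Leibler divergence between the two instances is at most their $\chi^2$ divergence, which is at most $40\varepsilon^2$. By Pinsker's inequality, the two laws of the history are within $\varepsilon\sqrt{20T}\le1/15$ in total variation. The two means of $\psi(x_t)$ therefore differ by at most $2/45$.

The expected total profit is nonnegative in both instances. So the policy's two expected total rewards sum to at most $\kappa T(1+\frac2{45}\varepsilon)$. One of the two regrets is then at least $\kappa\varepsilon T/45\ge10^{-4}\sqrt T$. ∎

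## References

[BCC26] F. Bachoc, T. Cesari, R. Colomboni. From fairness to efficiency in repeated bilateral trade. arXiv:2610.35141, 2026.

[BCCC24] F. Bachoc, N. Cesa-Bianchi, T. Cesari, R. Colomboni. Fair online bilateral trade. NeurIPS, 2024.

[BCCF24] M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco. No-regret learning in bilateral trade via global budget balance. STOC, 2024.

[BCCF26] M. Babaioff, S. Chen, Z. Chen, Y. Feng. Pareto-efficient multi-buyer mechanisms: characterization, fairness and welfare. arXiv:2602.11967, 2026.

[BCK26] F. Bachoc, R. Colomboni, E. Kaufmann. Repeated bilateral trade: the quest for fairness. arXiv:2606.15369, 2026.

[BCWZ17] J. Brustle, Y. Cai, F. Wu, M. Zhao. Approximating gains from trade in two-sided markets via simple mechanisms. EC, 2017.

[BD21] L. Blumrosen, S. Dobzinski. (Almost) efficient mechanisms for bilateral trading. Games and Economic Behavior, 2021.

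[BFM25] M. Babaioff, Y. Feng, N. Manaker Morag. On the efficiency of fair and truthful trade mechanisms. EC, 2025.

[BNS26] M. Babaioff, N. Nisan, A. Shaulker. The power and limits of money burning in bilateral trade. arXiv:2611.05505, 2026.

[CGK+17] R. Colini-Baldeschi, P. Goldberg, B. de Keijzer, S. Leonardi, S. Turchetta. Fixed price approximability of the optimal gain from trade. WINE, 2017.

[DDFS25] S. Di Gregorio, P. Dütting, F. Fusco, C. Schwiegelshohn. Nearly tight regret bounds for profit maximization in bilateral trade. FOCS, 2025.

[DMSW22] Y. Deng, J. Mao, B. Sivan, K. Wang. Approximately efficient bilateral trade. STOC, 2022.

[HHPS25] I. Hajiaghayi, M. Hajiaghayi, G. Peng, S. Shin. Gains-from-trade in bilateral trade with a broker. SODA, 2025.

[LPCM26] A. Lunghi, M. Piccinato, M. Castiglioni, A. Marchesi. A stronger benchmark for online bilateral trade: from fixed prices to distributions. arXiv:2602.05681, 2026.

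[LQRW26] Z. Liu, Y. Qin, Z. Ren, Z. Wang. Second-best bilateral trade is 1/2 efficient. arXiv:2606.03849, 2026.

[Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability, 1990.

[MS83] R. Myerson, M. Satterthwaite. Efficient mechanisms for bilateral trading. Journal of Economic Theory, 1983.

[Mye81] R. Myerson. Optimal auction design. Mathematics of Operations Research, 1981.

[SLW26] Q. Shi, S. Liu, Z. Wan. Sample complexity of the second-best bilateral trade. arXiv:2608.25303, 2026.
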